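\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Product Rule for Dependent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords:} Classifier Combination; Product Rule; Naive Bayes; Maximal Correlation.

\begin{abstract}
The product rule is the MAP classifier when the feature vectors are independent given the class. We determine how much it loses when they are not. Let $K$ be the number of classes, and let $\rho$ bound the maximal correlation, within a class, between disjoint groups of feature vectors. We prove that
(1)~for every distribution, the posterior computed by the product rule is as accurate as the best additive logistic model, up to a factor $6(K-1)$ and a term $O(K\rho)$, and the linear order in $\rho$ is optimal;
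(2)~for each $K$, the worst-case gap in error rate between the product rule and the best additive classifier has exact order $\rho\log^{K-1}(e/\rho)$;
(3)~for Gaussian classes whose precision matrices share their off-diagonal blocks, the product rule loses $O(K\rho)$ against concatenation of the features.
None of the bounds depends on the priors, on the number of feature vectors, or on their dimensions.
\end{abstract}

\section{Introduction}

When an object is described by several feature vectors, one can model each vector separately and multiply the resulting confidences. This is the \emph{product rule}, also called naive Bayes. In experiments it beats other combination rules on some problems and loses on others \cite{Kittler,Duin}.

Its usual justification is that it gives the maximum a posteriori (MAP) classifier under conditional independence \cite{Kittler}. Cicconet \cite{Cicconet} proves this for equal priors, and shows that for uncorrelated Gaussian vectors the rule amounts to concatenating the features. Domingos and Pazzani \cite{Domingos} and Kuncheva \cite{Kuncheva} found dependent models in which the rule remains optimal.

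Bounds on the loss under dependence are known in special cases. Kuncheva and Hoare \cite{Hoare} give a tight one for two classes and two binary features, and Rish \emph{et al.}\ \cite{Rish} treat distributions of low entropy. For general models, the loss can be bounded through a distance between the class-conditional law and the product of its marginals \cite{Garg,Ekdahl}. Such distances accumulate over the features, and give no information when there are many weak dependencies. The result closest to ours is that of Bickel and Levina \cite{Bickel}. Their bound involves the condition number of the correlation matrix and not the dimension, but it requires two Gaussian classes with a common covariance. Comparisons with logistic regression \cite{Ng,Zheng} study how fast each method approaches its limiting error, rather than the gap between the two limits.

We give bounds that are free both of the dimension and of distributional assumptions. Let $\eta$ be the true posterior, $\hat\eta$ the posterior computed by the product rule $\hat g$, $R$ the error rate, and $R^*$ the error rate of the MAP classifier. Let $\rho$ bound the conditional maximal correlation, and let $\alpha$ be the $L^1$ distance from $\eta$ to the additive logistic models (Definition~\ref{def:rho}). We prove the following.
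\begin{enumerate}
\item[(1)] There is an absolute constant $c$ such that every classification problem satisfies
\[
\max\{\alpha,\;R(\hat g)-R^*\}\le \E|\eta-\hat\eta|_1\le (K-1)(6\alpha+c\rho)
\]
(Fact~\ref{f:main}). The order $\rho$ cannot be improved, even when $\alpha=0$ (Fact~\ref{f:sharp}).
\item[(2)] The largest possible advantage of an additive classifier over the product rule has order $\rho\log^{K-1}(e/\rho)$, with upper and lower bounds that match up to constants depending only on $K$ (Fact~\ref{f:additive}).
\item[(3)] The equivalence with concatenation holds up to $c(K-1)\rho$ for correlated Gaussian vectors with class-dependent covariances, provided the off-diagonal blocks of the precision matrices are common to all classes (Fact~\ref{f:gauss}).
\end{enumerate}

The MAP and concatenation statements of \cite{Cicconet} are the cases $\alpha=\rho=0$ of (1) and (3). To our knowledge, no dimension-free guarantee of the kind in \cite{Bickel} was known for general distributions. A main tool is a comparison of dependent and independent sums that is uniform in the number of summands (Fact~\ref{f:half}). Uniform comparisons of this type are known for symmetric functions of expander walks \cite{Golowich}; ours needs neither symmetry nor a Markov structure.

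\section{Theoretical Facts}

\begin{definition}\label{def:rule}
Let $X=(X_1,\dots,X_N)$, $N\ge2$, where the feature vectors $X_i$ take values in arbitrary measurable spaces. The class $C\in\{1,\dots,K\}$, $K\ge2$, has priors $\pi_k>0$. Given $C=k$, let $P_k$ be the law of $X$, let $Q_k$ be the product of its $N$ marginals, and let $p_{i,k}$ be the density of $X_i$ with respect to a measure that does not depend on $k$. Put
\[
\eta_k(x)=\Pr(C=k\mid X=x),\qquad
\hat\eta_k(x)=\frac{\pi_k\prod_i p_{i,k}(x_i)}{\sum_l\pi_l\prod_i p_{i,l}(x_i)} .
\]
The numerator of $\hat\eta_k$ is almost surely positive under $P_k$ and under $Q_k$. The \emph{MAP classifier} maximizes $\eta_k$, and the \emph{product rule} $\hat g$ maximizes $\hat\eta_k$. Ties always go to the smallest index. For a classifier $g$ we write $R(g)=\Pr(g(X)\ne C)$.
\end{definition}

For equal priors, $\hat g$ is the rule of \cite{Cicconet} with the densities as confidences. Replacing each $P_k$ by $Q_k$ gives the \emph{independent model}. We write $\E'$ and $R'$ for expectation and error rate in that model, where $\hat\eta$ is the true posterior.

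\begin{definition}\label{def:rho}
For a law $P$ of $X$, let $\rho(P)$ be the least number such that
\[
|\mathrm{Cov}_P(f,g)|\le\rho(P)\sqrt{\mathrm{Var}_Pf\;\mathrm{Var}_Pg}
\]
whenever the square-integrable functions $f,g$ depend on disjoint sets of the $X_i$. This is the interlaced maximal correlation of mixing theory \cite{Bradley,Peyre}. In a classification problem, $\rho$ denotes any number in $(0,1]$ with $\rho(P_k)\le\rho$ for all $k$.

A function is \emph{additive} if it has the form $\sum_if_i(x_i)$ with real measurable $f_i$. Additive functions $S_1,\dots,S_K$ define the \emph{additive classifier} $\arg\max_kS_k$ and the \emph{additive logistic model} $\psi_k=e^{S_k}/\sum_le^{S_l}$. With $|\cdot|_1$ the $\ell^1$ norm on $\mathbb{R}^K$, put
\[
\alpha=\inf_\psi\E|\eta(X)-\psi(X)|_1 ,
\]
where $\psi$ ranges over the additive logistic models.
\end{definition}

Additive classifiers include the sum rule, weighted votes, and all linear classifiers on the concatenated vector. We have $\alpha=0$ whenever the class densities have the form $h(x)\prod_ia_{i,k}(x_i)$, however complicated the common factor $h$ may be.

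Facts~\ref{f:merge}--\ref{f:smooth} prepare the main results. They concern a single law $P$ with $\rho(P)\le\rho\le1/2$, and the product $Q$ of its marginals. We write $PF=\int F\,dP$ and
\[
\sigma(t)=\frac1{1+e^{-t}},\qquad \Lambda_n=\log\frac{en}{\rho},\qquad \Lambda=\Lambda_1 .
\]
Note that $\Lambda_n\le\Lambda(1+\log n)$. The sign $\lesssim$ hides an absolute constant, and $\lesssim_d$ hides a constant depending only on $d$.

\begin{definition}
Let $\Pi$ be a partition of $\{1,\dots,N\}$ into $n$ blocks. Under the law $Q_\Pi$ the blocks are independent, and each has the same distribution as under $P$. For $n\ge2$ and bounded $F$, let $\Delta_\Pi F$ be the average of $Q_{\Pi'}F-Q_\Pi F$ over the $\binom n2$ partitions $\Pi'$ obtained by merging two blocks.

For a block $B$, write $x=(u,v)$, where $u=x_B$ and $v$ collects the other coordinates. Let $F_B$ be the integral operator with kernel $F(u,v)$, from functions of $u$ to functions of $v$, both in $L^2(Q_\Pi)$. Let $E_B$ be the orthogonal projection of $L^2(Q_\Pi)$ onto the mean-zero functions of $x_B$, and put
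\[
M_F=\sum_B\Big(\sum_{B'\ne B}E_{B'}\Big)F_BE_B .
\]
We call $F$ \emph{simple} if it depends on each block only through a function with finitely many values.
\end{definition}

We identify kernels with their operators, and denote the trace and Hilbert--Schmidt norms by $\|\cdot\|_*$ and $\|\cdot\|_2$. Products of functions are always pointwise. Clearly $\|M_F\|_*\le\sum_B\|F_BE_B\|_*$.

Starting from any $\Pi$, merge a uniformly chosen pair of blocks until one block remains, as in Kingman's coalescent \cite{Kingman}. The last law is $P$. So if $|\Delta_\Pi F|\le\delta_n$ for every $n\ge2$ and every partition with $n$ blocks, then
\begin{equation}\label{e:tele}
|PF-Q_\Pi F|\le\sum_{n\ge2}\delta_n\qquad\text{for every }\Pi .
\end{equation}
Our bounds are free of $N$ because this series will converge.

\begin{fact}\label{f:merge}
\emph{(a)} If $f_1,f_2,\dots$ are finitely many mean-zero functions in $L^2(P)$ of pairwise disjoint sets of coordinates, then $|\sum_{i\ne j}Pf_if_j|\le4\rho\sum_iPf_i^2$.

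\emph{(b)} If $\Pi$ has $n\ge2$ blocks and $F$ is simple, then
\[
\|M_F\|_2^2\le2\,Q_\Pi F^2,\qquad |\Delta_\Pi F|\le8\rho\,n^{-2}\|M_F\|_* .
\]
\end{fact}

\begin{proof}
(a) This inequality and its proof are Bradley's \cite{Bradley}. Put $D=\sum_{i\ne j}Pf_if_j$ and $V=\sum_iPf_i^2$. Assign each $f_i$ by a fair coin to one of two sums $f$ and $g$. Averaging $|Pfg|\le\frac\rho2(Pf^2+Pg^2)$ over the coins gives $|D|/4\le\frac\rho2(V+D/2)$. Hence $|D|\le2\rho V/(1-\rho)\le4\rho V$.

(b) With expectations under $Q_\Pi$, the kernel of $E_{B'}F_BE_B$ is
\[
F_{BB'}=\E[F\mid x_B,x_{B'}]-\E[F\mid x_B]-\E[F\mid x_{B'}]+\E F .
\]
These are the second-order terms of the Hoeffding decomposition of $F$, one for each unordered pair of blocks. Their orthogonality gives the first inequality.

The operator $M_F$ is self-adjoint and has finite rank. Let $\lambda_j$ be its nonzero eigenvalues and $\phi_j=\sum_BE_B\phi_j$ the corresponding orthonormal eigenfunctions. Then $F_{BB'}=\sum_j\lambda_j(E_B\phi_j)(E_{B'}\phi_j)$ for $B\neq B'$. As $F$ is simple, this is an identity between finite matrices, so it also holds $P$-almost surely. By (a),
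\[
\Big|\sum_{B\ne B'}PF_{BB'}\Big|\le4\rho\sum_j|\lambda_j|=4\rho\|M_F\|_* .
\]
If $\Pi'$ merges $B$ and $B'$, then $PF_{BB'}=Q_{\Pi'}F-Q_\Pi F$. Divide by $n(n-1)\ge n^2/2$.
\end{proof}

Fix an integer $q\ge1$ and put $L=\log_2(4q)$. On a product of two probability spaces, call a kernel a \emph{staircase} if it has the form $h(u,v)=\one[j(u)\le m(v)]$, with integers $j(u)\ge1$ and $0\le m(v)\le2q$. Setting some rows or columns of a staircase to zero gives a staircase. Part (a) below is the classical bound for triangular truncation \cite{Kwapien}.

\begin{fact}\label{f:stair}
Let $h$ be a staircase.

\emph{(a)} $\|hG\|_*\le L\|G\|_*$ for every kernel $G$.

\emph{(b)} If $w=w(v)\in[0,1]$, then $\|wh\|_*\lesssim L\,(\iint wh)^{1/3}$.
\end{fact}

\begin{proof}
(a) The binary expansion of $m(v)$ splits $\{1,\dots,m(v)\}$ into dyadic intervals of distinct lengths $2^s$, and at most $L$ lengths can occur. Give the dyadic intervals independent random signs. Let $\phi_s(u)$ be the sign of the interval of length $2^s$ containing $j(u)$. Let $\phi'_s(v)$ be the sign of the interval of that length used for $m(v)$, or $0$ if there is none. Then $h=\sum_s\E[\phi_s(u)\phi'_s(v)]$, and multiplying a kernel by $\phi_s(u)\phi'_s(v)$ does not increase its trace norm.

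(b) First let $w=1$ and $\omega=\iint h$. For $s\ge0$, the columns $v$ with $\int h(u,v)\,du\in(2^{-s-1},2^{-s}]$ have measure at most $\min(1,2^{s+1}\omega)$. Their supports are nested, so they lie in one set of measure at most $2^{-s}$. The trace norm of the indicator of a rectangle is the square root of its measure. Hence (a) gives
\[
\|h\|_*\le L\sum_{s\ge0}\min\big(2^{-s/2},(2\omega)^{1/2}\big)\le L\sum_{s\ge0}2^{-s/6}(2\omega)^{1/3}\lesssim L\omega^{1/3}.
\]
In general, write $wh=\int_0^1\one[w>t]\,h\,dt$ and use the concavity of the cube root.
\end{proof}

A \emph{halfspace} is a function $\one[f>0]$ or $\one[f\ge0]$ with $f$ additive.

\begin{fact}\label{f:half}
Let $F$ be a product of $d$ halfspaces, and let $\Pi$ have $n\ge2$ blocks. Then
\[
|\Delta_\Pi F|\lesssim_d\rho\,n^{-7/6}\Lambda_n^d,\qquad |PF-Q_\Pi F|\lesssim_d\rho\Lambda^d .
\]
\end{fact}

\begin{proof}
By \eqref{e:tele} it is enough to prove the first bound. Take $q=\lceil n^3/\rho^2\rceil$, so that $L\lesssim\Lambda_n$.

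\emph{Rounding.} A halfspace $h$ is a nondecreasing function of the $n$ block sums $Z_B=\sum_{i\in B}f_i(x_i)$. For each $B$, cut the real line at the quantiles of $Z_B$ of orders $1/q,\dots,(q-1)/q$. The \emph{cells} are the cut points and the open intervals that remain. There are fewer than $2q$ cells, and each open interval has probability at most $1/q$. Let $h^+$ and $h^-$ be the supremum and infimum of $h$ over the product of cells containing $(Z_B)_B$. They are nondecreasing functions of the cells. For every block, $h^\pm$ and $1-h^\pm$ are therefore staircases.

Number the blocks, and let $h^{(j)}$ be obtained by taking the infimum over the cells of blocks $j+1,\dots,n$ and then the supremum over those of blocks $1,\dots,j$. Thus $h^{(0)}=h^-$, $h^{(n)}=h^+$ and $h^{(j-1)}\le h^{(j)}$. Fix the cells of all blocks but the $j$th. For cells $J<J'$ of that block, monotonicity gives $h^{(j)}(J)\le h^{(j-1)}(J')$. So $h^{(j)}$ and $h^{(j-1)}$ differ on at most one cell, and it is not a cut point. Summing over $j$,
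\begin{equation}\label{e:round}
h^-\le h\le h^+,\qquad Q_\Pi(h^+-h^-)\le n/q\le\rho^2/n^2 .
\end{equation}
Whenever $F^-\le F\le F^+$ pointwise, the definition of $\Delta_\Pi$ gives
\begin{equation}\label{e:sandwich}
|\Delta_\Pi F|\le\max_\pm|\Delta_\Pi F^\pm|+Q_\Pi(F^+-F^-).
\end{equation}
Let $F^\pm$ be the product of the $d$ halfspaces rounded up, or down. These functions are simple, and the last term of \eqref{e:sandwich} is at most $d\rho^2/n^2$.

\emph{One rounded halfspace.} Let $h$ now be a rounded halfspace. For a block $B$, put
\[
\bar h(v)=\int h(u,v)\,du,\qquad b(v)=\one[\bar h(v)>1/2],\qquad \omega_B=Q_\Pi|h-b|=Q_\Pi\min(\bar h,1-\bar h).
\]
Then $h-b=h(1-b)-(1-h)b$ is a difference of two staircases, each of integral at most $\omega_B$. By Fact~\ref{f:stair}(b), $\|(h-b)_B\|_*\lesssim L\omega_B^{1/3}$.

We bound the $\omega_B$ by the usual argument for influences of monotone functions \cite{ODonnell}. Represent the cell of each $Z_B$ as a nondecreasing function of $\zeta_B$, where the $\zeta_B$ are independent and uniform on $[0,1]$. Then $\E[h\cdot(\zeta_B-\frac12)\mid v]=\bar h(1-\bar h)/2$, so $\E[h\cdot(\zeta_B-\frac12)]\ge\omega_B/4$. Bessel's inequality gives $12\sum_B(\omega_B/4)^2\le\mathrm{Var}\,h\le1/4$. By H\"older's inequality, $\sum_B\omega_B^{1/3}\le n^{5/6}$.

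\emph{The product.} Write $F^\pm=h_1\cdots h_d$. For a block $B$, define $b_l(v)$ from $h_l$ as above. Then
\[
F^\pm-b_1\cdots b_d=\sum_{l=1}^d b_1\cdots b_{l-1}\,(h_l-b_l)\,h_{l+1}\cdots h_d .
\]
The kernel $b_1\cdots b_d$ does not depend on $u$, so its operator vanishes on the range of $E_B$. Fact~\ref{f:stair}(a) gives $\|F^\pm_BE_B\|_*\le L^{d-1}\sum_l\|(h_l-b_l)_B\|_*$. Summing over the blocks, $\|M_{F^\pm}\|_*\lesssim dL^dn^{5/6}$. Fact~\ref{f:merge}(b) and \eqref{e:sandwich} finish the proof.
\end{proof}

The logarithms in Fact~\ref{f:half} are necessary, as the proof of Fact~\ref{f:additive} will show. To avoid them in the comparison with the MAP classifier, we need estimates that improve when the test function is small.

\begin{fact}\label{f:smooth}
Let $t_i$ be bounded functions of $x_i$ with $Pe^{t_i}\le1$. Let $\tau\in\mathbb{R}$, $T=\tau+\sum_it_i$ and $a=3+\max(\tau,0)$, and let $W$ be additive.

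\emph{(a)} If $F=\sigma(T)\sin W$, then $|PF-QF|\lesssim a\rho\,(PF^2+\rho)^{1/6}$.

\emph{(b)} If $F=\sigma(T)\one[W>0]$, then $|PF-QF|\lesssim a\rho\Lambda^2(PF+\rho)^{1/22}$.
\end{fact}

\begin{proof}
Rounding $t_i$ downwards preserves the hypothesis. By dominated convergence we may therefore assume that each $t_i$ takes finitely many values. In (a) we may assume the same of the summands of $W$. Fix $\Pi$ with $n\ge2$ blocks. Below, $\Pr$ and $\E$ refer to $Q_\Pi$.

\emph{Tails.} The function $y_i=2(e^{t_i/2}-1)$ satisfies $y_i\ge t_i$ and $Py_i^2\le-4Py_i$. For a set $I$ of indices, put $\mu=-\sum_{i\in I}Py_i\ge0$. Fact~\ref{f:merge}(a), used within each block, shows that $\sum_{i\in I}y_i$ has variance at most $12\mu$. By Chebyshev's inequality,
\[
\Pr\Big(\sum_{i\in I}t_i>s\Big)\le\frac{12\mu}{(s+\mu)^2}\le\frac3s\qquad(s>0).
\]
For a block $B$, put $U=\sum_{i\in B}t_i$ and $V=T-U$. These are independent, and $\Pr(U>s)$ and $\Pr(V>s)$ are at most $a/s$.

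\emph{Low-rank approximation.} Let $r\ge1$ be an integer. Cut the real line at the following points:
\begin{itemize}
\item $r+1$ equally spaced points from $-\sqrt r$ to $\sqrt r$;
\item the quantiles of $U$ of orders $1/r,\dots,(r-1)/r$;
\item the same quantiles of $U$ given $U>\sqrt r$, if this event has positive probability.
\end{itemize}
This gives at most $6r$ cells (points and open intervals). Put $\sigma_r(u,v)=\sigma(\inf J+V)$, where $J$ is the cell of $U$ and $\sigma(-\infty)=0$. Then $0\le\sigma_r\le\sigma(T)$, and the kernel $\sigma_r$ has rank at most $6r$.

For an open interval $J$ let $o_J=\sigma(\sup J+V)-\sigma(\inf J+V)$. We have $\sum_Jo_J\le1$ and
\[
\|\sigma(T)-\sigma_r\|_2^2\le\sum_J\Pr(U\in J)\,\E o_J^2 .
\]
Every such $J$ has $\Pr(U\in J)\le1/r$. Inside $[-\sqrt r,\sqrt r]$ we have $o_J\le1/(2\sqrt r)$. To the right of $\sqrt r$ we have $\Pr(U\in J)\le ar^{-3/2}$. To the left of $-\sqrt r$ the $o_J$ add up to $\sigma(V-\sqrt r)$, whose mean is at most $2a/\sqrt r+e^{-\sqrt r/2}$. Each of the three ranges thus contributes $\lesssim ar^{-3/2}$. This proves the first of the bounds
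\begin{equation}\label{e:lowrank}
\|\sigma(T)-\sigma_r\|_2\lesssim\sqrt a\,r^{-3/4},\qquad \|\sigma(T)-\sigma_r\|_*\lesssim\sqrt a\,r^{-1/4}.
\end{equation}
For the second, $\sigma_{2r}-\sigma_r$ has rank at most $18r$ and hence trace norm $\lesssim\sqrt a\,r^{-1/4}$. Sum this over $r,2r,4r,\dots$

(a) Let $G=F^p$ with $p\in\{1,2\}$, and put $\epsilon=(Q_\Pi G^2)^{1/2}\le1$. For each block the kernel $\sin^pW$ has rank at most $3$. So $(\sigma_r\sin W)^p$ has rank at most $18r$, and its Hilbert--Schmidt distance to $G_B$ is $\lesssim\sqrt a\,r^{-3/4}$. The $E_B$ have orthogonal ranges, so $M_G$ is within Hilbert--Schmidt distance $\lesssim\sqrt{an}\,r^{-3/4}$ of an operator of rank at most $18nr$. Its singular values $s_1\ge s_2\ge\cdots$ therefore satisfy
\[
\sum_{j>18nr}s_j^2\lesssim an\,r^{-3/2}\quad(r\ge1),\qquad \sum_js_j^2\le2\epsilon^2 .
\]
Apply Cauchy--Schwarz to the first $18nr$ of them and to each subsequent dyadic range of indices. This gives $\|M_G\|_*\lesssim\sqrt{nr}\,\epsilon+\sqrt a\,n\,r^{-1/4}$. With $r=\lceil(\sqrt n/\epsilon)^{4/3}\rceil$ we get $\|M_G\|_*\lesssim\sqrt a\,n^{5/6}\epsilon^{1/3}$, which is also true if $\epsilon=0$. By Fact~\ref{f:merge}(b),
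\[
|\Delta_\Pi G|\lesssim\sqrt a\,\rho\,n^{-7/6}(Q_\Pi G^2)^{1/6}.
\]
Taking $G=F^2$ in \eqref{e:tele} shows that $Q_\Pi F^2\lesssim PF^2+\sqrt a\,\rho$ for every $\Pi$. Taking $G=F$ then proves (a).

(b) Since $\sigma(T)=\int\one[T>s]\,\sigma'(s)\,ds$, the function $F$ is an average of products of two halfspaces. Fact~\ref{f:half} gives
\begin{equation}\label{e:first}
|\Delta_\Pi F|\lesssim\rho\,n^{-7/6}\Lambda_n^2,\qquad Q_\Pi F\lesssim PF+\rho\Lambda^2 .
\end{equation}
For a second estimate, round $h=\one[W>0]$ as in \eqref{e:round}. The functions $F^\pm=\sigma(T)h^\pm$ are simple, and $\omega=Q_\Pi F^\pm$ is at most $\min(1,Q_\Pi F+\rho)$. Fix a block. Splitting by the cell of $U$ writes $\sigma_rh^\pm$ as a sum of at most $6r$ kernels of the type in Fact~\ref{f:stair}(b), whose integrals add up to at most $\omega$. To $(\sigma(T)-\sigma_r)h^\pm$ we apply Fact~\ref{f:stair}(a) and \eqref{e:lowrank}. Hence
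\[
\|F^\pm_B\|_*\lesssim\Lambda_n\big(r^{2/3}\omega^{1/3}+\sqrt a\,r^{-1/4}\big).
\]
With $r=\lceil\omega^{-4/11}\rceil$, or $r\to\infty$ if $\omega=0$, this is $\lesssim\sqrt a\,\Lambda_n\omega^{1/11}$. By Fact~\ref{f:merge}(b) and \eqref{e:sandwich},
\begin{equation}\label{e:second}
|\Delta_\Pi F|\lesssim\sqrt a\,\rho\,n^{-1}\Lambda_n(Q_\Pi F+\rho)^{1/11},
\end{equation}
where the rounding error $\rho^2/n^2$ has been absorbed. The geometric mean of the bounds on $\Delta_\Pi F$ in \eqref{e:first} and \eqref{e:second} yields
\[
|\Delta_\Pi F|\lesssim a\rho\,n^{-13/12}\Lambda_n^{3/2}(PF+\rho\Lambda^2)^{1/22}.
\]
Now \eqref{e:tele} proves (b), because $3/2+1/11<2$.
\end{proof}

We can now prove the main result.

\begin{fact}\label{f:main}
There is an absolute constant $c$ such that, in every classification problem,
\[
\max\{\alpha,\;R(\hat g)-R^*\}\le\E|\eta-\hat\eta|_1\le(K-1)(6\alpha+c\rho).
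\]
\end{fact}

\begin{proof}
The additive scores
\begin{equation}\label{e:trunc}
S_k=\log\pi_k+\sum_i\max(\log p_{i,k},-m)
\end{equation}
define logistic models that converge almost surely to $\hat\eta$ as $m\to\infty$. So $\alpha\le\E|\eta-\hat\eta|_1$. If the MAP classifier chooses $k$ and the product rule chooses $l\ne k$, then $\eta_k-\eta_l\le(\eta_k-\hat\eta_k)+(\hat\eta_l-\eta_l)\le|\eta-\hat\eta|_1$. This proves the first inequality. For the second we may assume $\rho\le1/2$, by taking $c\ge4$.

\emph{Two classes.} Label the classes $0$ and $1$. Let $S$ be additive and put $\beta=\E|\eta_1-\sigma(S)|$. We show that
\begin{equation}\label{e:binary}
\E|\eta_1-\hat\eta_1|\le3\beta+c_0\rho
\end{equation}
for an absolute constant $c_0$. For $0<\theta<1/2$ define
\[
t_i=\log\frac{(1-\theta)p_{i,1}+\theta p_{i,0}}{(1-\theta)p_{i,0}+\theta p_{i,1}},\qquad T=\log\frac{\pi_1}{\pi_0}+\sum_it_i,\qquad W=T-S,
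\]
with $t_i=0$ where both densities vanish. The $t_i$ are bounded. The map $z\mapsto((1-\theta)z+\theta)/(1-\theta+\theta z)$ is increasing and concave on $[0,\infty)$ and fixes $1$. Jensen's inequality therefore gives $P_0e^{t_i}\le1$, and by symmetry $P_1e^{-t_i}\le1$. As $\theta\to0$, $\sigma(T)\to\hat\eta_1$ almost surely in both the true and the independent model. In particular $\gamma=\E'|\sigma(T)-\hat\eta_1|\to0$.

Put $\varepsilon=\E|\sigma(T)-\sigma(S)|\le1$. It suffices to prove $\varepsilon\le2\beta+2\gamma+c_0\rho$, so we may assume $\varepsilon>\beta+\rho$. For $\phi:\mathbb{R}\to[-1,1]$ let
\begin{align*}
D(\phi)&=(\E-\E')\big[(\sigma(T)-C)\phi(W)\big]\\
&=\pi_0(P_0-Q_0)[\sigma(T)\phi(W)]-\pi_1(P_1-Q_1)[\sigma(-T)\phi(W)],\\
A(\phi)&=\E\big|(\sigma(T)-C)\phi(W)\big|=\pi_0P_0|\sigma(T)\phi(W)|+\pi_1P_1|\sigma(-T)\phi(W)| .
\end{align*}
Since $\E[C\mid X]=\eta_1$ and $\E'[C\mid X]=\hat\eta_1$,
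\begin{equation}\label{e:test}
\E\big[(\sigma(T)-\sigma(S))\phi(W)\big]\le\beta+\gamma+|D(\phi)| .
\end{equation}
The function $H=\sigma(T)\sigma(-S)+\sigma(-T)\sigma(S)\in(0,1)$ satisfies
\[
\sigma(T)-\sigma(S)=H\tanh(W/2),\qquad \E\big[\,|\sigma(T)-C|\bigm|X\big]\le H+|\eta_1-\sigma(S)| .
\]
If $|\phi(w)|\le\min(1,\lambda|w|)$, then $|\phi(w)|\le3\max(1,\lambda)|\tanh(w/2)|$, and so
\begin{equation}\label{e:small}
A(\phi)+\rho\le\beta+\rho+3\max(1,\lambda)\varepsilon\le4\max(1,\lambda)\varepsilon .
\end{equation}

Apply Fact~\ref{f:smooth} to $P_0$ with $T$, and to $P_1$ with $-T$. In class $k$ its parameter is $a_k\le3+\log(1/\pi_k)$. Hence $\pi_ka_ky^p\lesssim(\pi_ky)^p$ for $y\ge0$ and $p\in\{1/6,1/22\}$. Using $F^2\le|F|$ in part (a), we obtain for all $\xi,s>0$
\begin{align*}
|D(\phi)|&\lesssim\rho\,(A(\phi)+\rho)^{1/6}\lesssim\rho\,\big(\varepsilon\max(1,\xi)\big)^{1/6}&&\text{if }\phi(w)=\sin\xi w,\\
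|D(\phi)|&\lesssim\rho\Lambda^2(A(\phi)+\rho)^{1/22}\lesssim\rho\Lambda^2\big(\varepsilon\max(1,1/s)\big)^{1/22}&&\text{if }\phi(w)=\one[\pm w>s],
\end{align*}
where \eqref{e:small} is used with $\lambda=\xi$ and $\lambda=1/s$.

Now choose $\phi(w)=\frac2\pi\arctan(w/\varepsilon)$. We have
\[
\arctan\frac w\varepsilon=\int_0^\infty\frac{e^{-\varepsilon\xi}-e^{-\xi}}{\xi}\,\sin(\xi w)\,d\xi+\int_0^\infty\frac{\one[w>s]-\one[-w>s]}{1+s^2}\,ds,
\]
since the first integral is $\arctan(w/\varepsilon)-\arctan w$ and the second is $\arctan w$. The weight in the first integral lies between $0$ and $\min(1,e^{-\varepsilon\xi}/\xi)$. By linearity of $D$,
\[
|D(\phi)|\lesssim\rho\,\varepsilon^{1/6}\Big(1+\int_1^\infty e^{-\varepsilon\xi}\xi^{-5/6}d\xi\Big)+\rho\Lambda^2\varepsilon^{1/22}\lesssim\rho+\rho\Lambda^2\varepsilon^{1/22}.
\]
Young's inequality and $(\rho\Lambda^2)^{22/21}\lesssim\rho$ give $|D(\phi)|\le\varepsilon/10+c_1\rho$, with $c_1$ absolute.

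On the other hand, $\phi(W)$ has the sign of $\sigma(T)-\sigma(S)$, and for $w\neq0$
\[
|\tanh(w/2)|\,(1-|\phi(w)|)\le\frac{|w|}2\cdot\frac{2\varepsilon}{\pi|w|}=\frac\varepsilon\pi .
\]
So the left side of \eqref{e:test} is at least $\varepsilon-\varepsilon/\pi$. As $1-1/\pi-1/10>1/2$, we conclude that $\varepsilon\le2(\beta+\gamma+c_1\rho)$. This proves \eqref{e:binary}.

\emph{Any number of classes.} Let $\psi$ be an additive logistic model. For a probability vector $z$, write $z_{kl}=z_k/(z_k+z_l)$. Note that $\psi_{kl}=\sigma(S_k-S_l)$, and that
\[
(\eta_k+\eta_l)|\eta_{kl}-\psi_{kl}|=\frac{|\eta_k\psi_l-\eta_l\psi_k|}{\psi_k+\psi_l}\le|\eta_k-\psi_k|+|\eta_l-\psi_l| .
\]
The same identity with $\hat\eta$ in place of $\psi$ gives $|\eta_k\hat\eta_l-\eta_l\hat\eta_k|\le(\eta_k+\eta_l)|\eta_{kl}-\hat\eta_{kl}|$ almost surely. Here both sides are read as $0$ where $\eta_k+\eta_l=0$. Apply \eqref{e:binary} conditionally on $C\in\{k,l\}$ and multiply by $\pi_k+\pi_l$:
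\[
\E|\eta_k\hat\eta_l-\eta_l\hat\eta_k|\le3\E|\eta_k-\psi_k|+3\E|\eta_l-\psi_l|+c_0\rho(\pi_k+\pi_l).
\]
Since $\eta_k-\hat\eta_k=\sum_{l\ne k}(\eta_k\hat\eta_l-\eta_l\hat\eta_k)$, summing over ordered pairs gives
\[
\E|\eta-\hat\eta|_1\le(K-1)\big(6\,\E|\eta-\psi|_1+2c_0\rho\big).
\]
Take the infimum over $\psi$.
\end{proof}

\begin{fact}\label{f:sharp}
For every $\rho\in(0,1/2]$ there is a problem with two classes and two binary features in which $\rho(P_k)\le\rho$ for both classes, $\alpha=0$, and $R(\hat g)-R^*\ge3\rho/160$.
\end{fact}

\begin{proof}
For $x,y\in\{-1,1\}$ put
\[
P_0(x,y)=\frac{1+\rho xy}4,\qquad P_1(x,y)=P_0(x,y)\Big(1+\frac x2\Big),\qquad \frac{\pi_0}{\pi_1}=\frac32\Big(1-\frac\rho4\Big).
\]
The likelihood ratio is $1+x/2$, so $\alpha=0$. For two binary variables, the maximal correlation is the absolute value of the ordinary correlation. It equals $\rho$ in class $0$ and $\rho\sqrt{3/(4-\rho^2)}\le\rho$ in class $1$.

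The product rule uses the ratio $(1+x/2)(1+\rho y/2)$. At the point $(1,-1)$ it chooses class $0$, while the MAP classifier chooses class $1$. Since $\pi_1\ge2/5$, this point contributes
\[
\frac{1-\rho}4\Big(\frac32\pi_1-\pi_0\Big)=\frac{1-\rho}4\cdot\frac{3\rho}8\,\pi_1\ge\frac{3\rho}{160}
\]
to $R(\hat g)-R^*$.
\end{proof}

The next result needs no bound on $\alpha$.

\begin{fact}\label{f:additive}
For each $K\ge2$ there are constants $c_K,c_K'>0$ with the following properties. In every problem with $K$ classes, every additive classifier $g$ satisfies
\[
R(\hat g)-R(g)\le c_K\,\rho\log^{K-1}(e/\rho).
\]
Conversely, for every $\rho\in(0,1]$ there are a problem with equal priors, $N=2$ and $\max_k\rho(P_k)\le\rho$, and an additive classifier $g$, such that
\[
R(\hat g)-R(g)\ge c_K'\,\rho\log^{K-1}(e/\rho).
\]
\end{fact}

\begin{proof}
Put $d=K-1$. For the upper bound we may assume $\rho\le1/2$. If $g$ is additive, then $\one[g=k]$ is a product of $d$ halfspaces. Since $R(g)=1-\sum_k\pi_kP_k(g=k)$, Fact~\ref{f:half} gives $|R(g)-R'(g)|\lesssim_d\rho\Lambda^d$. The same bound holds for $\hat g$: at every point where $\hat\eta$ is defined, the classifier with scores \eqref{e:trunc} agrees with $\hat g$ for all large $m$. Finally $R'(\hat g)\le R'(g)$, because $\hat g$ is the MAP classifier of the independent model.

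For the lower bound we use a tensor power of a discrete Hilbert transform. The Hilbert transform is the standard extremal example for triangular truncation \cite{Kwapien}, and tensor powers play a similar role in the discrepancy of boxes \cite{Matousek}.

Let $m=2r+1$ be the largest odd integer with $m\le4\rho^{-1/d}$. Then $m\ge\max(3,2\rho^{-1/d})$. Define $\chi$ on the integers modulo $m$ by $\chi(0)=0$ and $\chi(j)=1/j$ for $1\le|j|\le r$. The circulant matrix $(\chi(s-t))_{s,t=1}^m$ has zero row and column sums. Its eigenvalues have modulus $2|\sum_{j\le r}\sin(j\vartheta)/j|$ for real $\vartheta$. These sine sums are at most $\int_0^\pi\frac{\sin t}t\,dt<2$ in absolute value \cite{Gronwall}, so the matrix has norm at most $4$.

Let $X_1=u$ and $X_2=v$ take values in $\{1,\dots,m\}^d$. In classes $1,\dots,d$, let $(u,v)$ have the uniform law $Q$. In class $K$, let
\[
P_K(u,v)=m^{-2d}+\rho\,(4m)^{-d}\prod_{l=1}^d\chi(u_l-v_l).
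\]
This is nonnegative by the choice of $m$, and both marginals are uniform. The norm bound gives $\rho(P_K)\le\rho\,4^{-d}4^d=\rho$. All classes have the same marginals and priors, so the product rule has accuracy $1/K$.

Let $g$ have scores $S_K=0$ and $S_l=v_l-u_l+\frac12$ for $l\le d$. It chooses class $K$ exactly on $O=\{u_l>v_l\text{ for all }l\}$, so its accuracy is $(P_K(O)+1-Q(O))/K$. Moreover
\[
P_K(O)-Q(O)=\rho\,4^{-d}\Big(\frac1m\sum_{j=1}^{m-1}(m-j)\chi(j)\Big)^d=\rho\,4^{-d}\Big(\sum_{j=1}^r\Big(\frac1j-\frac2m\Big)\Big)^d .
\]
The last sum is at least $\max(\frac13,\sum_{j\le r}\frac1j-1)\gtrsim\log m\gtrsim_d\Lambda$. This proves the lower bound.

The ties in this example are inessential. Append to $X_1$ a label that, independently of $(u,v)$ given the class, equals $C$ with probability $\delta>0$ and is otherwise uniform. The maximal correlations do not change. The product rule now returns this label, without ties, and has accuracy at most $1/K+\delta$.
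\end{proof}

\begin{fact}\label{f:gauss}
Let $P_k$ be Gaussian with arbitrary mean and nonsingular covariance $\Sigma_k$, and let $D_k$ be the block-diagonal matrix of the covariances of $X_1,\dots,X_N$ in class $k$. Suppose that each matrix $\Gamma_k=D_k^{-1/2}\Sigma_kD_k^{-1/2}$ has condition number at most $\kappa$. Then $\rho(P_k)\le(\kappa-1)/(\kappa+1)$. If moreover the off-diagonal blocks of $\Sigma_k^{-1}$ do not depend on $k$, then
\[
R(\hat g)-R^*\le\E|\eta-\hat\eta|_1\le c\,(K-1)\,\frac{\kappa-1}{\kappa+1},
\]
where $R^*$ is the error rate of the Gaussian MAP classifier on the concatenated vector.
\end{fact}

\begin{proof}
The maximal correlation between two jointly Gaussian vectors is attained by linear functions \cite{Kolmogorov}. It is therefore enough to bound $t=y^\top\Gamma_kz$, where $y$ and $z$ are supported on disjoint sets of blocks and $y^\top\Gamma_ky=z^\top\Gamma_kz=1$. The vectors $y+z$ and $y-z$ have the same Euclidean length, so $2+2|t|\le\kappa(2-2|t|)$. Thus $|t|\le(\kappa-1)/(\kappa+1)$, which is Wielandt's inequality.

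Under the second hypothesis, the terms of the log-density that involve two different feature vectors are the same in every class. They cancel in the posterior, so $\alpha=0$. Apply Fact~\ref{f:main}, letting $\rho\to0$ if $\kappa=1$.
\end{proof}

\section{Discussion}

Fact~\ref{f:main} separates two effects of dependence. One is that the posterior may contain interactions between the feature vectors. This is measured by $\alpha$, and every additive logistic model pays for it. The other is that the marginals may give the wrong additive model. This costs at most a constant factor and a term of order $\rho$. By Fact~\ref{f:sharp} the term in $\rho$ is needed. The term in $\alpha$ is needed too, even for the error rate. Let $X_1,X_2\in\mathbb{R}^m$ consist of $m$ independent standard Gaussian pairs, with correlation $\rho$ in one of two equally likely classes and $-\rho$ in the other. Then $R(\hat g)=1/2$, whereas $R^*\to0$ as $m\to\infty$.

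The gain over bounds based on distances appears in high dimension. Take $m$ independent copies, given the class, of the pair in Fact~\ref{f:sharp}, with $1+x/2$ replaced by $1+\lambda x$ for any $|\lambda|\le1/2$. The $L^1$ distance $\|P_k-Q_k\|_1$ tends to its maximum $2$ as $m\to\infty$, so the usual bound $R(\hat g)-R^*\le\sum_k\pi_k\|P_k-Q_k\|_1$ says nothing. But maximal correlation does not grow under independent products (see \cite{Peyre}), and $\alpha=0$. Fact~\ref{f:main} gives $R(\hat g)-R^*\le c\rho$ for every $m$.

The two kinds of bound can be combined. Let $\tilde P_k$ be any laws with the same marginals as the $P_k$, and put $\delta=\sum_k\pi_k\|P_k-\tilde P_k\|_1$. Passing from $P_k$ to $\tilde P_k$ leaves $\hat\eta$ unchanged. It changes $\E|\eta-\psi|_1$ by at most $2\delta$ for every function $\psi$ whose values are probability vectors. So Fact~\ref{f:main} holds with $\max_k\rho(\tilde P_k)$ in place of $\rho$, at the cost of an extra $14(K-1)\delta$.

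Fact~\ref{f:additive} bears on the choice of a combination rule. When the dependence is weak, no sum rule, weighted vote or linear classifier can do much better than the product rule, however many features there are. In particular, it bounds the advantage in limiting error that logistic regression can have over naive Bayes with the correct marginals.

We have determined orders in $\rho$ and have not optimized constants. The constant $c$ produced by the proof is large, and we do not claim that the factor $K-1$ is best possible. For two equally likely Gaussian classes with a common covariance, the bound of \cite{Bickel} has order $\rho^2$ and remains better; Fact~\ref{f:sharp} shows that this order cannot hold in general. Finally, as in \cite{Cicconet}, the densities of the individual feature vectors are taken as known, so the error of estimating them is not included.

\end{document}
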